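\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\es}{\varnothing}

\title{\textbf{Rationalizability of separable joint choices:\\ counterexamples and a short proof of a corrected theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Carpentiere, Giarlotta, Petralia, and Sudano (2025) state that a separable joint choice is rationalizable if and only if the choices it induces on a selective family of sets of dimensions are rationalizable.
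We show that this statement is false in both directions, so it has no proof at full strength.
We then prove it, directly from the definitions, under two assumptions that the original argument uses tacitly: chosen sets are Cartesian products, and the domain contains the smallest menu spanned by any two jointly available alternatives.
Neither assumption can be dropped.
The same authors' claim that separability is stable under unions also fails, although it holds when chosen sets are products.
For unrestricted choices on complete domains, we determine exactly which families of separable sets can occur.
\end{abstract}

\section*{Introduction}

A joint choice selects bundles from menus that are Cartesian products, with one factor for each dimension in a finite set $Q$.
It is \textit{separable} if, for each $S\subseteq Q$, what is selected on $S$ depends only on what is offered on $S$.
A separable joint choice thus induces a smaller choice on each $S$, and one may hope to read its rationalizability off these smaller choices.

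The final theorem of \citet{CGPS2025}, henceforth CGPS, asserts that this can always be done.\footnote{All references to CGPS are to the version of April 2025.}
We take this result, their Theorem~5, as their main theorem.
We also treat their Theorem~1, on unions and intersections, on which their tests of separability rest.

\textit{Neither theorem is true as stated.}
The equivalence in their Theorem~5 fails in both directions, and the union part of their Theorem~1 fails even when all menus are observed.
We therefore prove corrected statements, not the original ones.

Two assumptions repair the main theorem.
The first is \textit{rectangularity}: each chosen set is a product, as happens for every single-valued choice.
The second is \textit{richness}: whenever two alternatives are available together, the smallest menu containing both is observed, as happens on every complete domain.
Both are implicit in the argument of CGPS.
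That argument takes for granted that a rejected bundle has a rejected coordinate, which is rectangularity.
It also applies their Theorem~4(ii), which assumes a condition called $S$-richness, to arbitrary sets $S$.
Our richness is only the case $S=Q$ of that condition.

Under these assumptions the proof has two short steps (Theorem~\ref{THM:main}).
Rationalizability means that the chosen set equals the set of alternatives surviving all pairwise comparisons.
Both sets are products, so they are equal exactly when their factors are.
This gives all the implications at once, and avoids the passage through separable preferences on which the original argument relies.

Without rectangularity, some results survive on complete domains.
Rationalizability passes from a separable choice to its induced choices, and it passes back if these choices detect every rejection (Theorem~\ref{THM:complete}).
Moreover, as the sets of alternatives vary, the possible families of separable sets are exactly those that contain $\es$ and $Q$ and are closed under intersection (Theorem~\ref{THM:families}).

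\subsubsection*{Relation with literature}

The framework and the statements under examination are due to CGPS, who extend the two-dimensional separability of \citet{CMT2024}.
We know of no other proof or correction of their results.
Testing rationalizability against pairwise choices is a classical idea, that of the base relation: see \citet{Sen1971} and \citet{Herzberger1973}.
We adapt it to product menus, where a pair of alternatives is usually not a menu, and observe that for rectangular separable choices the test factors across dimensions.

For preferences, \citet{BHK2005} show that separability need not be stable under unions.
Which families of separable sets a preference can have is known as the admissibility problem \citep{HodgeTerHaar2008}.
Theorem~\ref{THM:families} answers the corresponding question for complete joint choices.
It is analogous to the realization of closure systems by functional dependencies in \citet{Armstrong1974}.
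The condition in Theorem~\ref{THM:complete}(ii) is the lossless join of database theory \citep{ABU1979}.
Finally, the selective families of CGPS are the completely separating systems of \citet{Dickson1969}, whose minimum size was found by \citet{Spencer1970}.
Our proofs do not rely on any of these results.

\smallskip
Section~\ref{SECT:setting} recalls the setting.
Sections~\ref{SECT:stability} and~\ref{SECT:selective} deal with stability and with tests of separability.
Section~\ref{SECT:rational} contains the main theorem, and uses only definitions from the earlier sections.
Section~\ref{SECT:conclusions} concludes.

\section{Joint choices and separability}\label{SECT:setting}

\subsection*{Joint choices}

We use the following notation:
\begin{itemize}
\item $Q=\{1,\ldots,n\}$, with $n\geqslant 2$, is the set of \textit{dimensions}, and $-S=Q\setminus S$;
\item $X=\prod_{q\in Q}X_q$ is the set of \textit{alternatives}, each $X_q$ being finite and nonempty;
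\item a \textit{menu} is a product $A=\prod_{q\in Q}A_q$ with $\es\neq A_q\subseteq X_q$;
\item $\M$ is a nonempty family of menus, the \textit{domain};
\item a subscript $S\subseteq Q$ denotes projection, so that $x_S=(x_q)_{q\in S}$, $Y_S=\{x_S: x\in Y\}$ for $Y\subseteq X$, and $\M_S=\{A_S:A\in\M\}$. In subscripts we write $q$ for $\{q\}$.
\end{itemize}

\begin{definition}
A \textit{joint choice} on $\M$ is a map $c$ such that $\es\neq c(A)\subseteq A$ for all $A\in\M$.
It is \textit{complete} if $\M$ contains every menu.
It is \textit{rectangular} if $c(A)=\prod_{q\in Q}c(A)_q$ for all $A\in\M$.
\end{definition}

\subsection*{Separability}

\begin{definition}[CGPS]
A joint choice $c$ is \textit{$S$-separable} if, for all $A,B\in\M$,
\[
A_S=B_S\quad\Longrightarrow\quad c(A)_S=c(B)_S .
\]
In this case the formula $c_S(A_S)=c(A)_S$ defines the \textit{induced joint choice} $c_S$ on $\M_S$.
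We call $c$ \textit{separable} if it is $S$-separable for every $S\subseteq Q$.
\end{definition}

Every joint choice is $\es$-separable and $Q$-separable, with $c_Q=c$.

\section{Stability of separability}\label{SECT:stability}

\subsection*{Unions and intersections}

Theorem~1(i) of CGPS states that $S$-separability and $T$-separability imply $(S\cup T)$-separability.
However, a set of bundles is not determined by its projections.

\begin{counterexample}[\textit{Failure of stability under unions}]\label{CEX:union}
Let $X=\{0,1\}^3$, and define a complete joint choice by
\[
c(X)=\{x\in X: x_1=x_2\},\qquad c(A)=A\quad\text{for }A\neq X.
\]
Since $c(A)_q=A_q$ for all $A$ and $q$, this choice is $\{q\}$-separable for each $q$.
The menus $X$ and $\{0,1\}^2\times\{0\}$ agree on $\{1,2\}$, but their chosen sets project onto $\{(0,0),(1,1)\}$ and $\{0,1\}^2$, respectively.
Hence $c$ is not $\{1,2\}$-separable.
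\end{counterexample}

\begin{definition}[CGPS]
The domain $\M$ satisfies \textit{menus betweenness} for $S$ and $T$ if, whenever $A,B\in\M$ and $A_{S\cap T}=B_{S\cap T}$, some $E\in\M$ has $E_S=A_S$ and $E_T=B_T$.
\end{definition}

The next result adds rectangularity to the union part of CGPS Theorem~1 and leaves the intersection part unchanged.
The proof condenses their argument.

\begin{theorem}\label{THM:stability}
Let $c$ be an $S$-separable and $T$-separable joint choice on $\M$.
\begin{itemize}
\item[\rm(i)] If $c$ is rectangular, then it is $(S\cup T)$-separable.
\item[\rm(ii)] If $\M$ satisfies menus betweenness for $S$ and $T$, then $c$ is $(S\cap T)$-separable.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{(i):} If $A,B\in\M$ agree on $S\cup T$, then $c(A)_q=c(B)_q$ for every $q\in S\cup T$. Take the product over these $q$.

\underline{(ii):} If $A,B\in\M$ agree on $S\cap T$, take $E$ as in the definition.
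Then $c(A)_S=c(E)_S$ and $c(E)_T=c(B)_T$. Project both equalities onto $S\cap T$.
\end{proof}

\subsection*{Characterization of the separable sets}

For complete joint choices in general, no closure law beyond intersection can be expected.

\begin{theorem}\label{THM:families}
The following statements are equivalent for a family $\mathscr F$ of subsets of $Q$:
\begin{itemize}
\item[\rm(i)] for some finite sets $X_q$, there is a complete joint choice that is $S$-separable exactly when $S\in\mathscr F$;
\item[\rm(ii)] $\mathscr F$ contains $\es$ and $Q$, and is closed under intersection.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{(i)$\implies$(ii):} A complete domain satisfies menus betweenness for all $S$ and $T$, so Theorem~\ref{THM:stability}(ii) applies.

\underline{(ii)$\implies$(i):} Let each $X_q$ be the set of all subsets of $Q$, and let $\overline U$ be the smallest member of $\mathscr F$ containing $U$.
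Say that a nonempty $U\subseteq Q$ \textit{blocks} $x$ at a menu $A$ if
\[
x_q=U\ \text{ for all }q\in U,\qquad\text{and}\qquad A_q=X_q\ \text{ for all }q\in\overline U .
\]
This condition involves only $x_U$ and $A_{\overline U}$.
Let $c(A)$ be the set of unblocked elements of $A$. We claim that
\begin{equation}\label{EQ:block}
c(A)_S=\{u\in A_S:\text{no }U\subseteq S\text{ blocks }u\text{ at }A\}.
\end{equation}
The inclusion $\subseteq$ is clear.
Conversely, extend such a $u$ to some $x\in A$ having $x_q=\es$ whenever $q\notin S$ and $A_q=X_q$.
A set $U$ blocking $x$ would contain some $q\notin S$, and then $A_q=X_q$ and $U=x_q=\es$, which is impossible.
This proves \eqref{EQ:block}, and the case $S=\es$ shows that $c(A)$ is nonempty.

If $S\in\mathscr F$, then $U\subseteq S$ implies $\overline U\subseteq S$, so the right side of \eqref{EQ:block} depends only on $A_S$.
If $S\notin\mathscr F$, consider $u=(S,\ldots,S)\in X_S$, which no subset of $S$ other than $S$ can block.
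It is blocked at $X$.
Since $\overline S\neq S$, it is not blocked at $X_S\times\prod_{q\notin S}\{\es\}$.
By \eqref{EQ:block}, $c$ is not $S$-separable.
\end{proof}

\section{Selective families and tests of separability}\label{SECT:selective}

\begin{definition}[CGPS]
A family $\mathscr S$ of nonempty subsets of $Q$ is \textit{selective} if for each $q\in Q$ there are $S_1,\ldots,S_k\in\mathscr S$, with $k\geqslant1$, such that $S_1\cap\dots\cap S_k=\{q\}$.
The domain satisfies \textit{$\mathscr S$-betweenness} if, for each $q$, such a list can be chosen so that menus betweenness holds for $S_1\cap\dots\cap S_{j-1}$ and $S_j$ whenever $2\leqslant j\leqslant k$.
\end{definition}

Theorem~3 of CGPS is the next corollary without the word ``rectangular''.
In that form it is refuted by Counterexample~\ref{CEX:union}, taking for $\mathscr S$ the family of singletons.

\begin{corollary}
Let $\mathscr S$ be selective, and let $c$ be a rectangular joint choice whose domain satisfies $\mathscr S$-betweenness.
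If $c$ is $S$-separable for all $S\in\mathscr S$, then $c$ is separable.
\end{corollary}

\begin{proof}
Iterating Theorem~\ref{THM:stability}(ii) gives $\{q\}$-separability for each $q$.
Iterating Theorem~\ref{THM:stability}(i) then gives separability.
\end{proof}

For the family of singletons the betweenness condition is empty.
So a single-valued joint choice on any domain is separable once it is $\{q\}$-separable for all $q$, in agreement with Theorem~2 of CGPS.

\section{Rationalizability of separable joint choices}\label{SECT:rational}

\begin{definition}[CGPS]\label{DEF:rational}
The \textit{revealed preference} of $c$ is given by $x\succsim y$ if $x\in c(B)$ and $y\in B$ for some $B\in\M$.
Write $x\succ y$ if $x\succsim y$ holds and $y\succsim x$ fails.
An element $x\in A$ is \textit{maximal} in $A$ if no $y\in A$ has $y\succ x$.
Then $c$ is \textit{rationalizable} if, for each $A\in\M$, the set $c(A)$ consists exactly of the maximal elements of $A$.
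The same definitions apply to $c_S$, whose revealed relations are denoted by $\succsim_S$ and $\succ_S$.
\end{definition}

If $x\in A$ and $x\succsim y$ for all $y\in A$, then $x$ is maximal in $A$.
In particular, chosen alternatives are always maximal.
To prove rationalizability, it therefore suffices to show that rejected alternatives are not.

\subsection*{Failure of the unrestricted statement}

Theorem~5 of CGPS asserts that the following are equivalent for every separable joint choice $c$:
\begin{itemize}
\item[(R1)] $c$ is rationalizable;
\item[(R2)] $c_S$ is rationalizable for all members $S$ of every selective family;
\item[(R3)] $c_S$ is rationalizable for all members $S$ of some selective family.
\end{itemize}
The family of all nonempty subsets of $Q$ is selective and contains $Q$, so (R2) trivially implies (R1) and (R3).
The other four implications are false.

\begin{counterexample}[\textit{A complete choice satisfying only} (R3)]\label{CEX:ties}
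Let $X=\{0,1,2\}^n$ and $o=(0,\ldots,0)$. Define a complete joint choice by
\[
c(X)=X\setminus\{o\},\qquad c(A)=A\quad\text{for }A\neq X .
\]
For every nonempty $S\neq Q$ and every menu $A$, we have $c(A)_S=A_S$.
Hence $c$ is separable, and each such $c_S$ is rationalizable because it rejects nothing.
So (R3) holds for the family of singletons.
For every $y\in X$, however, $o$ is chosen from the menu $\prod_q\{0,y_q\}\neq X$, which gives $o\succsim y$.
Thus $o$ is maximal in $X$ but rejected, and (R1) and (R2) fail.\footnote{The choice $c'$ in Counterexample~3 of CGPS already contradicts their Theorem~5: it is separable and not rationalizable, and its two one-dimensional induced choices reject nothing.}
\end{counterexample}

This choice and the rationalizable choice $A\mapsto A$ induce the same $c_S$ for all $S\neq Q$.
Hence no test that sees only induced choices on fewer dimensions can decide the rationalizability of all separable joint choices.

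\begin{counterexample}[\textit{A single-valued choice satisfying only} (R1)]\label{CEX:sparse}
Let $X=\{a,b,d\}\times\{0,1\}$.
Let $\M$ consist of the one-element menus together with $A=\{a,b\}\times\{0\}$ and $B=\{a,b,d\}\times\{1\}$, and set
\[
c(A)=\{(a,0)\},\qquad c(B)=\{(b,1)\}.
\]
Any factor shared by two distinct menus is a singleton, so $c$ is separable.
Since $A$ and $B$ are disjoint, the alternative chosen from each is strictly revealed preferred to those rejected from it, so (R1) holds.
On the other hand, $c_1(\{a,b,d\})=\{b\}$ gives $b\succsim_1 a$.
Thus $b$ is maximal in $\{a,b\}$, although $c_1(\{a,b\})=\{a\}$, and $c_1$ is not rationalizable.
Every selective family for $\{1,2\}$ contains $\{1\}$, so (R2) and (R3) fail.
\end{counterexample}

\subsection*{The corrected theorem}

Write $[x,y]=\prod_q\{x_q,y_q\}$ for the smallest menu containing $x$ and $y$.
We use the same notation in $X_S$.

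\begin{definition}
The domain $\M$ is \textit{rich} if $[x,y]\in\M$ whenever $x,y\in A$ for some $A\in\M$.
\end{definition}

This is $Q$-richness in the sense of Definition~9 of CGPS.

\begin{theorem}\label{THM:main}
Let $c$ be a separable and rectangular joint choice on a rich domain.
For every nonempty $S\subseteq Q$,
\[
c_S\text{ is rationalizable}\quad\Longleftrightarrow\quad c_q\text{ is rationalizable for all }q\in S .
\]
Consequently, {\rm(R1)}, {\rm(R2)}, and {\rm(R3)} are equivalent.
\end{theorem}

\begin{proof}
By projection, $\M_S$ is rich, and $c_S(A)=\prod_{q\in S}c_q(A_q)$ for all $A\in\M_S$.
Define the set of \textit{pairwise winners} of $A\in\M_S$ by
\[
w_S(A)=\{x\in A: x\in c_S([x,y])\text{ for all }y\in A\}.
\]
Since $x\in c_S([x,y])$ means that $x_q\in c_q(\{x_q,y_q\})$ for all $q\in S$, we also have
\begin{equation}\label{EQ:product}
w_S(A)=\prod_{q\in S}w_q(A_q).
\end{equation}

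\underline{Step 1:} \textit{$c_S$ is rationalizable if and only if $c_S=w_S$.}

Suppose $c_S$ is rationalizable.
If $x\in c_S(A)$, then $x$ is maximal in $A$, hence in each $[x,y]\subseteq A$, and so $x\in w_S(A)$.
If $x\in w_S(A)$, then $x\succsim_S y$ for all $y\in A$, so $x$ is maximal in $A$ and $x\in c_S(A)$.

Conversely, suppose $c_S=w_S$, and let $x\in A\setminus c_S(A)$.
By \eqref{EQ:product}, $x_q\notin c_q(\{x_q,b\})$ for some $q\in S$ and $b\in A_q$.
Let $y\in A$ be obtained from $x$ by replacing $x_q$ with $b$.
Then $x$ is rejected from $[x,y]=\{x,y\}$, so $y$ is chosen and $y\succsim_S x$.
The same rejection shows that $x\notin w_S(B)=c_S(B)$ for every $B\in\M_S$ containing $y$.
Hence $y\succ_S x$, and $x$ is not maximal in $A$.

\smallskip
\underline{Step 2:} \textit{$c_S=w_S$ if and only if $c_q=w_q$ for all $q\in S$.}

Compare \eqref{EQ:product} with $c_S(A)=\prod_{q\in S}c_q(A_q)\neq\es$: a nonempty product determines its factors.

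\smallskip
Step~2, together with Step~1 for $S$ and for each singleton, proves the displayed equivalence.
Since selective families exist and each covers $Q$, all of (R1), (R2), and (R3) say that $c_q$ is rationalizable for every $q\in Q$.
\end{proof}

Counterexample~\ref{CEX:ties} has a rich domain, and Counterexample~\ref{CEX:sparse} is rectangular, so neither added assumption can be dropped.
Selectivity, on the other hand, is more than the proof needs: any family of nonempty sets covering $Q$ will do.

\begin{remark}[\textit{Acyclicity}]
Definition~\ref{DEF:rational}, like Definition~7 of CGPS, asks only that chosen and maximal elements coincide.
A footnote in CGPS adds that the revealed preference is a joint preference, which entails acyclicity of $\succ$.
This can fail even for the rationalizable choices of Theorem~\ref{THM:main}.
On $\{a,b,d\}^3$, take the complete rectangular choice that, in each dimension, rejects $b$ when $a$ is available and rejects nothing else. Then
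\[
(a,b,d)\succ(b,d,a)\succ(d,a,b)\succ(a,b,d).
\]
Our results neither use nor assert acyclicity.
\end{remark}

For separable choices on rich domains, rectangularity excludes no utility maximizer, even in the presence of ties.

\begin{lemma}
Let $c$ be a separable joint choice on a rich domain.
If some $U\colon X\to\mathbb R$ satisfies $c(A)=\arg\max_{x\in A}U(x)$ for all $A\in\M$, then $c$ is rectangular.
\end{lemma}

\begin{proof}
Let $x,y\in c(A)$ and $q\in Q$, and let $z\in A$ be obtained from $x$ by replacing $x_q$ with $y_q$.
Both $x$ and $y$ maximize $U$ on $[x,y]$, so $c_q(\{x_q,y_q\})=\{x_q,y_q\}$.
By separability, both $x$ and $z$ are then chosen from $[x,z]=\{x,z\}$.
Hence $U(z)=U(x)$ and $z\in c(A)$.
Replacing one coordinate at a time, we reach every element of $\prod_q c(A)_q$.
\end{proof}

\subsection*{Complete choices without rectangularity}

On a complete domain, the equivalence of (R1) and (R2) needs no rectangularity, and a weaker condition suffices to pass from (R3) to (R1).

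\begin{theorem}\label{THM:complete}
Let $c$ be a complete and separable joint choice.
\begin{itemize}
\item[\rm(i)] If $c$ is rationalizable, then so is $c_S$ for every nonempty $S\subseteq Q$.
\item[\rm(ii)] Let $\mathscr S$ be a family of nonempty subsets of $Q$ such that, for every menu $A$,
\[
c(A)=\{x\in A: x_S\in c_S(A_S)\text{ for all }S\in\mathscr S\}.
\]
If $c_S$ is rationalizable for all $S\in\mathscr S$, then so is $c$.
\end{itemize}
\end{theorem}

\begin{proof}
For $D\in\M_S$ and $z\in X_{-S}$, separability gives $c(D\times\{z\})=c_S(D)\times\{z\}$.
Hence $v\succsim_S u$ implies $(v,z)\succsim(u,z)$.
The converse follows by projecting a menu that reveals $(v,z)\succsim(u,z)$. Therefore
\begin{equation}\label{EQ:slice}
v\succ_S u\quad\Longleftrightarrow\quad(v,z)\succ(u,z).
\end{equation}

\underline{(i):} If $u\in D\setminus c_S(D)$, then $(u,z)$ is rejected from $D\times\{z\}$.
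So $(v,z)\succ(u,z)$ for some $v\in D$, and $v\succ_S u$ by \eqref{EQ:slice}.

\underline{(ii):} If $x\in A\setminus c(A)$, then $x_S\notin c_S(A_S)$ for some $S\in\mathscr S$.
So $v\succ_S x_S$ for some $v\in A_S$.
Then $(v,x_{-S})\in A$, and $(v,x_{-S})\succ x$ by \eqref{EQ:slice}.
\end{proof}

\section{Conclusions}\label{SECT:conclusions}

Separability alone does not reduce rationalizability to fewer dimensions.
Projections can hide the rejection of a bundle, and on sparse domains they can create conflicts that the original data do not contain.
For rectangular separable choices on rich domains, the reduction proposed by CGPS is valid, and it follows from comparing two Cartesian products factor by factor.

Although neither assumption can simply be removed, we do not claim that they are the weakest possible.
A natural next step is to characterize the domains on which the reduction holds for all rectangular separable choices.

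\end{document}
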